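\documentclass{siamart171218}

\usepackage{amsfonts,amssymb,mathtools,bm}
\usepackage{enumitem}

\newsiamremark{remark}{Remark}

\def\d{\mathrm{d}}
\def\bsG{\bm{G}}
\def\bsp{\bm{p}}
\def\bsX{\bm{X}}
\def\calO{\mathcal{O}}
\def\calT{\mathcal{T}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\tr{\mathrm{t}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KR}{KR}

\title{Multilevel Transport for Smoothing a Class of Nonlinear Diffusions: Second-Order Variance Uniformly in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Multilevel Transport for Nonlinear Smoothing}{}

\begin{document}

\maketitle

\begin{abstract}
This article is concerned with multilevel Monte Carlo for a diffusion observed with noise at discrete times, when consecutive Euler discretizations are coupled by applying exact Knothe--Rosenblatt maps to a common Gaussian sample. Houssineau, Jasra and Singh proved that this coupling has variance $\calO(h^2)$ at step size $h$ for the filter of a scalar linear-Gaussian model at a fixed time. We prove this rate for Lipschitz functionals of the states at all observation times, in every dimension, with nonlinear drift and state-dependent noise. The diffusion is smooth and uniformly elliptic with a known initial state, and the likelihood is regular and log-concave up to a factor $\exp(o(|x|^2))$. In addition, either the coefficients are asymptotically those of a linear equation with additive noise, or the observations are sufficiently informative. When the bounds on the likelihood are uniform in time, as for bounded data with Gaussian noise, the constant does not depend on the horizon; in the asymptotically linear case we also assume detectability for this. The rate is sharp, and a mean squared error of $\calO(\epsilon^2)$ takes $\calO(\epsilon^{-2})$ map evaluations per observation. The maps order the time points by bisection. With the original ordering, the smoothing variance need not even tend to zero.
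\end{abstract}

%%%%%%%%
\section{Introduction}

In the smoothing problem, one estimates the past and present states of a hidden Markov process from noisy measurements; filtering is the special case in which only the present state matters. When the hidden process solves a stochastic differential equation (SDE), its transition density is rarely known. The smoothing distribution $\bsp$ is then replaced by the distribution $\bsp^l$ obtained from Euler's method with step $h_l = 2^{-l}$.

Multilevel Monte Carlo (MLMC) \cite{Giles2008,Heinrich2001} starts from the identity
\[
\bsp^L(\varphi) = \bsp^{l_0}(\varphi) + \sum_{l=l_0+1}^L (\bsp^l - \bsp^{l-1})(\varphi)
\]
and estimates each difference with samples from a coupling of $\bsp^l$ and $\bsp^{l-1}$. Suppose that the bias is $\calO(h_L)$ and that one sample of the difference has cost $\calO(h_l^{-1})$ and variance $\calO(h_l^\beta)$. A mean squared error (MSE) of $\calO(\epsilon^2)$ then costs $\calO(\epsilon^{-2})$ if $\beta>1$ and $\calO(\epsilon^{-2}\log(\epsilon)^2)$ if $\beta=1$. Without observations, driving both levels by one Brownian path gives the \emph{forward rate}: $\beta=2$ for a constant diffusion coefficient and $\beta=1$ in general.

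With observations, much of the literature aims at keeping the forward rate. The multilevel particle filter \cite{Jasra2017} loses half of it through resampling. In dimension one, resampling by quantiles nearly restores it for the asymptotic variance \cite{Ballesio2020}, and does so uniformly in time under stability assumptions \cite{JasraYu2018}. In general dimension, Zhao and Jasra \cite{Zhao2026} couple filters by entropic transport and give $\beta=1$ for Euler's method at a fixed time. Beh, Del Moral and Jasra \cite{Beh2026} obtain $\beta=2$ for filtering with noiseless observations and a constant diffusion coefficient, under conditions on their fitted kernels. Two results on the discretization error suggest that the forward rate can be exceeded. Without observations, the time-marginals of an elliptic diffusion and of its Euler scheme are at Wasserstein distance $\calO(h_l\sqrt{\log(1/h_l)})$ \cite{Alfonsi2015}. With observations, Del Moral and Gerber \cite{DelMoral2026} bound the total variation error of the filter by $\calO(h_l\log(1/h_l))$ uniformly in time, under assumptions that differ from ours.

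The closest work is that of Houssineau, Jasra and Singh \cite{HJS2018}, who couple the levels by applying the triangular transport maps of \cite{Spantini2017} to one Gaussian sample; in \cite{HJS2019} they use the same device with lags in place of step sizes. The theorem of \cite{HJS2018} gives $\beta=2$ for the filter of a scalar linear-Gaussian model, at a fixed time and with exact maps. Other SDEs are treated there numerically, and their analysis is left open. We obtain the following results.
\begin{enumerate}[label=(\roman*)]
\item The rate $\beta=2$ holds for the smoother, in every dimension, for smooth uniformly elliptic SDEs and regular likelihoods that are log-concave up to a factor $\exp(o(|x|^2))$. We require either that the SDE is linear with additive noise at infinity, or that the observations are sufficiently informative. For state-dependent noise this is twice the forward rate, and no logarithm is lost.
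\item The constant does not depend on the horizon when the bounds on the likelihood are uniform in time and, under the first of these two alternatives, the limiting linear model is detectable.
\item The rate cannot be improved by any coupling. Moreover, the ordering of the variables in the maps has to differ from that of \cite{HJS2018}, which gives $\beta=0$ for a smoothing functional of Brownian motion. We order the time points by bisection. For the filter the two constructions agree, so that (i) contains the theorem of \cite{HJS2018}.
\end{enumerate}
As in that theorem, the initial state is known and the maps are exact. The cost and the error of computing the maps are not analysed, so our complexity bound is not directly comparable with those for particle algorithms.

\Cref{sec:method} describes the model and the maps. \Cref{sec:MLMC} states and proves the main theorem. \Cref{sec:examples} contains examples and the proof of (iii).

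%%%%%%%%
\section{Methodology for SDE smoothing}
\label{sec:method}

We first give the assumptions, then the discretized smoother, and finally the maps used to sample from it. Throughout, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, $|x|_M^2 = x^\tr Mx$, and $C$ and $c$ are positive constants that may change from line to line.

\subsection{The SDE model}

The signal solves
\[
\d X_t = a(X_t)\,\d t + b(X_t)\,\d W_t, \qquad X_0=x_0\in\bbR^d,
\]
with $W$ a $d$-dimensional Brownian motion, and we put $S=bb^\tr$. Observations $y_1,y_2,\dots$ are made at integer times and are regarded as fixed. They are conditionally independent given the signal, with likelihoods $\ell(X_k,y_k)$. Two assumptions are always in force.
\begin{enumerate}[label=(A\arabic*)]
\item \label{A1} The functions $a$ and $b$ are smooth, their derivatives of every order $\geq 1$ are bounded, $b$ is bounded, and $S\geq cI$.
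\item \label{A2} There are a matrix $H$ and $\mathcal C^1$ functions $U_k$ and $r_k$ such that
\[
\ell(x,y_k)\propto\exp\big(-\tfrac12|Hx|^2-U_k(x)+r_k(x)\big).
\]
Here $U_k$ is convex and nonnegative, $r_k(0)=0$, $\sup_k|r_k(x)|=o(|x|^2)$ as $|x|\to\infty$ and, for some $C_0$ independent of $k$,
\[
U_k(0)\leq C_0,\qquad |\nabla U_k|\leq C_0(1+U_k),\qquad |\nabla r_k(x)|\leq C_0e^{C_0|x|}.
\]
\end{enumerate}
If the horizon $T$ is fixed, \ref{A2} concerns $k\leq T$ only. For example, let $Y_k$ be $g(X_k)$ plus standard Gaussian noise, where $g(x)=Hx+o(|x|)$ has a continuous gradient of polynomial growth. Then \ref{A2} holds with $U_k=0$ for every finite record and for every bounded infinite record.

We also need one of two conditions at infinity.
\begin{itemize}
\item[(L)] \emph{Asymptotically linear signal:} $a(x)=Ax+o(|x|)$ and $S(x)\to\Sigma$ as $|x|\to\infty$, for some matrices $A$ and $\Sigma$.
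\item[(I$_\kappa$)] \emph{Informative observations:} $\frac12|Hx|^2+U_k(x)\geq\kappa|x|^2-C_0$ for all $x$ and $k$.
\end{itemize}
Neither restricts the model on bounded sets, so the smoother may be multimodal. Their purpose is to exclude deep valleys of the density far from the origin, across which quantiles would be unstable. As usual, $(e^A,H)$ is called \emph{detectable} if $e^A-BH$ has spectral radius less than $1$ for some matrix $B$. This holds if the eigenvalues of $A$ have negative real parts, and also if $H$ is injective.

\subsection{Smoothing for SDEs}

Let $\calT_l=\{h_l,2h_l,\dots,T\}$. One Euler step from $x$ has the Gaussian density $K^l(x,\cdot)$ with mean $x+h_la(x)$ and covariance $h_lS(x)$. Let $Q^l$ be the transition density over $2^l$ steps. The smoother $\bsp^l$ is the law of the Euler chain on $\calT_l$ given $y_1,\dots,y_T$. Its marginal at the observation times is
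\begin{equation}\label{eq:smoother}
\bsp^l(x_{1:T})\propto\prod_{k=1}^TQ^l(x_{k-1},x_k)\,\ell(x_k,y_k),
\end{equation}
and its marginal at time $T$ is the filter $p^l_T$. We write $\bsp$ for the law of $X_{1:T}$ given the same data under the SDE itself.

For a function $\varphi$ of $x_{1:T}$, let $[\varphi]$ be the infimum of $\sum_kc_k$ over all $c_k\geq0$ such that
\[
|\varphi(x_{1:T})-\varphi(x'_{1:T})|\leq\sum_{k=1}^Tc_k|x_k-x'_k| .
\]
This quantity is bounded in $T$ for a Lipschitz function of any one state, for a time average of such a function, and for the discounted sum considered in \cite{HJS2018}.

\subsection{Transport methodology}

Let $f$ be a positive density on $\bbR^d$, let $F_m(\cdot\mid u_{1:m-1})$ be the conditional distribution function of its $m$th coordinate, and let $\Phi$ be the standard normal distribution function. The Knothe--Rosenblatt map $u=\KR[f](z)$ is defined by
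\begin{equation}\label{eq:KR}
F_m(u_m\mid u_{1:m-1})=\Phi(z_m),\qquad m=1,\dots,d.
\end{equation}
It sends the standard Gaussian distribution to $f$.

To define such a map for $\bsp^l$ one must order $\calT_l$. Let $\nu(t)\in\mathbb Z$ be such that $t2^{-\nu(t)}$ is an odd integer. We visit $T$ first and then the other times by decreasing $\nu(t)$. When $t<T$ is visited, the nearest times on either side at which the state is known are its \emph{parents}
\[
t^-=t-2^{\nu(t)}\qquad\text{and}\qquad t^+=\min\{t+2^{\nu(t)},T\}.
\]
By the Markov property, the Knothe--Rosenblatt map $\bsG^l:(z_t)_{t\in\calT_l}\mapsto(x_t)_{t\in\calT_l}$ of $\bsp^l$ for this ordering is
\begin{equation}\label{eq:bisection}
x_T=\KR[p^l_T](z_T),\qquad x_t=\KR\big[\bsp^l_t(\cdot\mid x_{t^-},x_{t^+})\big](z_t),
\end{equation}
where $\bsp^l_t(\cdot\mid x_{t^-},x_{t^+})$ is the conditional density of the state at time $t$ given the states at its parents. We call $\bsG^l$ the \emph{bisection map} and the maps in \cref{eq:bisection} its \emph{local maps}. Integer times have integer parents, so $x_{1:T}$ is determined by $z_{1:T}$ and by the marginal \cref{eq:smoother}.

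\begin{remark}
This ordering is that of L\'evy's construction of Brownian motion. Binary trees in time have been used for particle smoothing in \cite{Corenflos2022}, and other orderings for transport smoothers are compared in \cite{Ramgraber2022}. Each local map involves at most $3d$ variables. When a new observation arrives, only $\calO(\log T)$ local maps at integer times change: the one at the final time, and at most one for each value of $\nu$.
\end{remark}

%%%%%%%%
\section{Multilevel Monte Carlo}
\label{sec:MLMC}

\subsection{Multilevel transport}

The levels are coupled by thinning, as in \cite{HJS2018}. Given independent standard Gaussian vectors $(Z_t)_{t\in\calT_l}$, set
\begin{equation}\label{eq:coupling}
\bsX^l=\bsG^l\big((Z_t)_{t\in\calT_l}\big),\qquad \bsX^{l-}=\bsG^{l-1}\big((Z_t)_{t\in\calT_{l-1}}\big).
\end{equation}
These have laws $\bsp^l$ and $\bsp^{l-1}$, and their components are denoted $X^l_t$ and $X^{l-}_t$.

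\begin{theorem}\label{thm:main}
Assume \ref{A1} and \ref{A2}, and let $q\geq2$. There is $\kappa_0$, depending only on $a$, $b$ and $q$, with the following property. Suppose that one of these conditions holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item \textup{(L)} holds and $T$ is fixed;
\item \textup{(L)} holds and $(e^A,H)$ is detectable;
\item \textup{(I$_\kappa$)} holds with $\kappa\geq\kappa_0$.
\end{enumerate}
Then there are $C$ and $l_0$ such that, for all $l>l_0$ and all $\varphi$ with $[\varphi]<\infty$,
\[
\max_{1\leq k\leq T}\|X^l_k-X^{l-}_k\|_q\leq Ch_l
\qquad\text{and}\qquad
\Var\big(\varphi(\bsX^l)-\varphi(\bsX^{l-})\big)\leq C[\varphi]^2h_l^2 .
\]
In cases \textup{(b)} and \textup{(c)}, $C$ and $l_0$ do not depend on $T$.
\end{theorem}

If $\varphi$ is also bounded, the variance is trivially $\calO(h_l^2)$ on the levels $l\leq l_0$ as well. The theorem of \cite{HJS2018} is case (a) with $d=1$, $a$ linear, $b$ constant, a Gaussian likelihood, and $\varphi$ a bounded Lipschitz function of $x_T$.

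\begin{corollary}\label{cor:cost}
In the setting of \cref{thm:main}, let $[\varphi]\leq1$. Then $|(\bsp^l-\bsp)(\varphi)|\leq Ch_l$ for $l\geq l_0$. For $\epsilon\in(0,1)$, the finest level and the sample sizes can be chosen so that the multilevel estimator of $\bsp(\varphi)$ based on \cref{eq:coupling} has MSE at most $C\epsilon^2$ and uses at most $CT\epsilon^{-2}$ evaluations of local maps. In cases \textup{(b)} and \textup{(c)}, $C$ does not depend on $T$.
\end{corollary}

The proof has two independent parts. \Cref{sec:kernels} shows that $Q^l/Q^{l-1}-1$ is of order $h_l$, up to a weight of controlled growth. \Cref{sec:stability} shows that such a perturbation of the kernels moves each component of the bisection map by $\calO(h_l)$. The reason for the uniformity in $T$ is that a parent at distance $2^m$ has an influence of order $\rho^{2^m}$ with $\rho<1$, so that only finitely many generations can amplify an error.

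\subsection{Estimates for the Euler kernels}
\label{sec:kernels}

Write $R=|(x,x')|$. Under (L), let
\begin{equation}\label{eq:J}
J(x,x')=\tfrac12|x'-e^Ax|^2_{\Sigma_1^{-1}},\qquad \Sigma_1=\int_0^1e^{tA}\Sigma e^{tA^\tr}\d t .
\end{equation}

\begin{proposition}\label{prop:kernel}
Assume \ref{A1} and consider the bounds, on $\bbR^d\times\bbR^d$ and for all $l\geq l_0$,
\begin{equation}\label{eq:kernel}
Q^l\geq C^{-1}e^{-J-\mu R^2},\qquad Q^l+|\nabla Q^l|+h_l^{-1}|Q^l-Q^{l-1}|\leq Ce^{-J+\mu R^2}.
\end{equation}
\begin{enumerate}[label=\textup{(\roman*)}]
\item They hold with $J=0$, $l_0=2$ and some $\mu=\mu_0>0$ depending only on $a$ and $b$.
\item Under \textup{(L)} they hold with $J$ as in \cref{eq:J} for every $\mu>0$, with $C$ and $l_0$ depending on $\mu$.
\end{enumerate}
\end{proposition}

Estimates of type (i) are classical, at least for bounded drift \cite{Bally1996,Lemaire2010}. We need unbounded drift and, in (ii), nearly matching exponents. Step~1 below follows the method of \cite{Bally1996}. Step~3 applies a variational bound, in the spirit of \cite{Sheu1991}, to the bridge of \cite{Durham2002}.

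\begin{proof}
Put $h=h_l\leq1/4$. Call a grid $0=t_0<\dots<t_n$ \emph{admissible} if its steps $\Delta_j=t_{j+1}-t_j$ are at most $2h$ and $1-2h\leq t_n\leq1$. On such a grid let
\[
X_0=x,\qquad X_{j+1}=X_j+\Delta_ja(X_j)+\sqrt{\Delta_j}\,b(X_j)\xi_j,\qquad F=X_n,
\]
with independent standard Gaussian $\xi_j$. Let $\Pi(x,x')$ be the supremum of $\bbP(|F-x'|\leq1)$ over admissible grids.

\emph{Step 1: reduction of the upper bounds to $\Pi$.} We show that for every $p>1$ there are $C$ and $N$ such that
\begin{equation}\label{eq:reduction}
Q^l+|\nabla Q^l|+h^{-1}|Q^l-Q^{l-1}|\leq C(1+|x|)^N\,\Pi^{1-1/p}.
\end{equation}
Each derivative of $X_j$ with respect to $x$ and $(\xi_i)_i$ solves a linear recursion with matrix $I+\Delta_j\nabla a(X_j)+\sqrt{\Delta_j}\nabla b(X_j)\xi_j$ and with a source that is polynomial in the derivatives of lower order. The usual induction on the order, with the inequalities of Burkholder and Gronwall, bounds each Malliavin--Sobolev norm of $F$ and $\nabla_xF$ by a polynomial in $|x|$, uniformly in the grid.

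Let $Y_{i,j}=\partial X_j/\partial X_i$. The Malliavin matrix of $F$ is $\Gamma=\sum_j\Delta_jY_{j+1,n}S(X_j)Y_{j+1,n}^\tr$. For $0<r\leq1/2$ let $t_i$ be the first grid point in $[t_n-r,t_n]$. The same two inequalities give $\bbE\max_{j\geq i}|Y_{i,j}-I|^{2m}\leq C_mr^m$ for all $m$. If this maximum is at most $1/4$, the singular values of $Y_{j,n}=Y_{i,n}Y_{i,j}^{-1}$ are at least $1/2$ for all $j\geq i$. The steps ending at $t_i,\dots,t_n$ have total length at least $r$, so that then $\Gamma\geq crI$. This fails with probability at most $C_mr^m$, and hence each moment of $1/\det\Gamma$ is bounded uniformly in $x$ and in the grid.

We use integration by parts \cite[Proposition~2.1.4]{Nualart2006}. For Malliavin-smooth $G$, smooth bounded $f$ with bounded derivatives and a multi-index $\alpha$, it gives $\bbE[\partial^\alpha f(F)G]=\bbE[f(F)\mathcal H_\alpha(G)]$. The weight $\mathcal H_\alpha(G)$ is linear in $G$ and its derivatives, and its $L^p$ norm is bounded by a polynomial in finitely many Sobolev norms of $F$ and $G$ and moments of $1/\det\Gamma$. Consequently the measure $\bbE[G;F\in\cdot\,]$ has a smooth density $p_G$, and
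\[
\partial^\alpha p_G(x')=(-1)^{|\alpha|}\,\bbE\big[1_{\{F>x'\}}\mathcal H_{\alpha+(1,\dots,1)}\big(G\,\zeta(F-x')\big)\big].
\]
Here $F>x'$ is meant coordinatewise, and $\zeta$ is a smooth cutoff supported in the unit ball and equal to $1$ near $0$. The weight vanishes on $\{|F-x'|>1\}$. If the norms of $G$ are polynomially bounded in $|x|$, H\"older's inequality therefore bounds $|\partial^\alpha p_G(x')|$ by the right-hand side of \cref{eq:reduction}. On the uniform grid this covers $Q^l=p_1$, its gradient in $x'$, and $\partial_{x_i}Q^l=-\operatorname{div}p_{\partial_{x_i}F}$.

To pass from $Q^l$ to $Q^{l-1}$, replace the $1/(2h)$ pairs of fine steps by coarse steps, one pair at a time. Consider one replacement. For $|\sigma|\leq\sqrt h$, let $F^1_\sigma$ be the endpoint when this pair consists of two steps $z\mapsto z+\sigma^2a(z)+\sigma b(z)\xi$, with noises $\xi$ and $\xi'$. Let $F^0_\sigma$ be the endpoint when it is replaced by $z\mapsto z+2\sigma^2a(z)+\sigma b(z)(\xi+\xi')$. All other steps are kept fixed. For $\sigma>0$ both are Euler schemes on admissible grids. Since $\sigma$ enters at most two steps, the Sobolev bounds above also hold for the derivatives in $\sigma$.

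For $f$ smooth with compact support, $u(\sigma)=\bbE f(F^1_\sigma)-\bbE f(F^0_\sigma)$ is smooth, and it is even by the symmetry of $(\xi,\xi')$. Both versions of the pair act on a smooth function $g$ as $g+2\sigma^2\mathcal Lg+\calO(\sigma^4)$, where $\mathcal L$ is the generator of the SDE. Hence $u(0)=u''(0)=0$ and
\[
u(\sqrt h)=\frac16\int_0^{\sqrt h}(\sqrt h-\sigma)^3u^{(4)}(\sigma)\,\d\sigma .
\]
By the chain rule, $u^{(4)}$ is a sum of a bounded number of terms $\bbE[\partial^\alpha f(F)G]=\pm\int f\,\partial^\alpha p_G$, where $F\in\{F^0_\sigma,F^1_\sigma\}$ and $G$ is a polynomial in its $\sigma$-derivatives. Thus one replacement changes the density by at most $h^2$ times the right-hand side of \cref{eq:reduction}. Summing over the replacements proves \cref{eq:reduction}. As $\Pi\leq1$, the upper bound in (i) follows.

\emph{Step 2: the upper bound in \textup{(ii)}.} Since $J\leq CR^2$ and $p$ is arbitrary, it suffices to prove that $\Pi\leq C_\epsilon e^{-J+10\epsilon R^2}$ for each $\epsilon\in(0,1)$ and all large $l$. We may assume that $R$ is large in terms of $\epsilon$. By Gronwall's inequality, $\max_j|X_j|$ is at most a constant times $1+|x|+\max_j|\sum_{i<j}\sqrt{\Delta_i}b(X_i)\xi_i|$, and the last term has Gaussian tails because $b$ is bounded. So for $C_1$ large, the event $\mathcal A=\{\max_j|X_j|\leq C_1R\}$ satisfies $\bbP(\mathcal A^c)\leq Ce^{-J}$.

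Set
\[
\vartheta(t)=R^{-1}e^{(1-t)A^\tr}\Sigma_1^{-1}(x'-e^Ax),\qquad I_j=R^{-1}\vartheta(t_j)\cdot X_j .
\]
Then $|\vartheta|\leq C$ and $\int_0^1|\vartheta|_\Sigma^2=2J/R^2$. On $\{|F-x'|\leq1\}$ we have $I_n-I_0\geq2J/R^2-\epsilon$. Write
\[
I_{j+1}-I_j=g_j+e_j,\qquad g_j=R^{-1}\sqrt{\Delta_j}\,\vartheta(t_{j+1})\cdot b(X_j)\xi_j .
\]
Because $\vartheta'=-A^\tr\vartheta$ and $a(z)-Az=o(|z|)$, we have $|e_j|\leq\epsilon\Delta_j$ on $\mathcal A$.

To discard the steps taken near the origin, choose a smooth $\chi$ on $\bbR$ with $0\leq\chi'\leq1$, $\chi'=0$ on $[-\epsilon,\epsilon]$, $|\chi(z)-z|\leq3\epsilon$ and $|\chi''|\leq2/\epsilon$. Then $\chi(I_{j+1})-\chi(I_j)\leq\chi'(I_j)g_j+g_j^2/\epsilon+|e_j|$. On $\mathcal A\cap\{|F-x'|\leq1\}$ it follows that
\[
\mathcal M\doteq\sum_j\big(\chi'(I_j)g_j+g_j^2/\epsilon\big)\geq2J/R^2-8\epsilon .
\]
Given the past, $Rg_j$ is centred Gaussian with variance $v_j=\Delta_j|\vartheta(t_{j+1})|^2_{S(X_j)}\leq C\Delta_j$. The conditional expectation of $\exp(R^2\chi'(I_j)g_j+R^2g_j^2/\epsilon)$ equals
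\[
(1-2v_j/\epsilon)^{-1/2}\exp\Big(\frac{R^2\chi'(I_j)^2v_j}{2(1-2v_j/\epsilon)}\Big).
\]
If $\chi'(I_j)\neq0$ then $|X_j|\geq c\epsilon R$, so $S(X_j)$ is close to $\Sigma$. For large $l$ and $R$ the last display is therefore at most $\exp\{C\Delta_j/\epsilon+R^2\Delta_j(\frac12|\vartheta(t_{j+1})|_\Sigma^2+\epsilon)\}$. Hence $\bbE e^{R^2\mathcal M}\leq C_\epsilon e^{J+2\epsilon R^2}$, and Markov's inequality gives the bound on $\Pi$.

\emph{Step 3: the lower bounds.} Now let $n=1/h$, $t_j=jh$ and $\bar t_j=1-t_j$. Let $\gamma$ be a path from $x$ to $x'$ on $[0,1]$ with $|\gamma|+|\gamma'|\leq CR$, and let $\dot\gamma_j=(\gamma(t_{j+1})-\gamma(t_j))/h$. Define a new chain by $M_0=0$ and
\[
X_j=\gamma(t_j)+\bar t_jM_j\quad(j<n),\qquad M_{j+1}=M_j+\Big(\frac{h}{\bar t_j\bar t_{j+1}}\Big)^{1/2}b(X_j)\xi_j\quad(j<n-1),
\]
with $X_n=x'$. For all $j<n$,
\[
X_{j+1}-X_j=h(\dot\gamma_j-M_j)+(h\bar t_{j+1}/\bar t_j)^{1/2}b(X_j)\xi_j .
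\]
The value $Q^l(x,x')$ is the expectation of $\prod_jK^l(X_j,X_{j+1})$ divided by the density of $X_{1:n-1}$. Apply Jensen's inequality to its logarithm. All determinants of $S$ but the last cancel, and the powers of $h$ cancel because $\prod_{j<n-1}\bar t_{j+1}/\bar t_j=h$. Since $1-\bar t_{j+1}/\bar t_j=h/\bar t_j$, we obtain
\begin{equation}\label{eq:jensen}
\log Q^l(x,x')\geq-C-\frac h2\sum_{j<n}\Big(\bbE|\dot\gamma_j-a(X_j)-M_j|^2_{S(X_j)^{-1}}-\frac d{\bar t_j}\Big).
\end{equation}
As $h/(\bar t_i\bar t_{i+1})=1/\bar t_{i+1}-1/\bar t_i$, we have $\|M_j\|_4\leq C\bar t_j^{-1/2}$ and $\|X_j-x'\|_2\leq C(1+R)\bar t_j^{1/2}$. The maps $S$ and $S^{-1}$ are Lipschitz, so
\begin{align*}
\bbE|M_j|^2_{S(X_j)^{-1}}&\leq\sum_{i<j}\Big(\frac1{\bar t_{i+1}}-\frac1{\bar t_i}\Big)\bbE\operatorname{tr}\big(S(x')^{-1}S(X_i)\big)+C(1+R)\bar t_j^{-1/2}\\
&\leq d/\bar t_j+C(1+R)\bar t_j^{-1/2}.
\end{align*}
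The cross term in \cref{eq:jensen} is also at most $C(1+R)\bar t_j^{-1/2}$, and $h\sum_j\bar t_j^{-1/2}\leq2$. Therefore
\[
\log Q^l(x,x')\geq-C(1+R)-\mathcal I,\qquad \mathcal I=\frac h2\sum_{j<n}\bbE|\dot\gamma_j-a(X_j)|^2_{S(X_j)^{-1}} .
\]
A straight line gives $\mathcal I\leq C(1+R^2)$, which completes (i).

For (ii), let $\gamma'=A\gamma+R\Sigma\vartheta$ with $\gamma(0)=x$. This path ends at $x'$, is linear in $(x,x')$, and satisfies $\frac12\int_0^1|\gamma'-A\gamma|^2_{\Sigma^{-1}}=J$. Take any sequence along which $l\to\infty$, $R\to\infty$ and $(x,x')/R$ converges to a unit vector $e$. The path $\gamma_e$ associated with $e$ is analytic and not identically zero, so it vanishes at finitely many times. At any other time $t$, with $j=\lfloor t/h\rfloor$, we have $X_j/R\to\gamma_e(t)$ and $a(X_j)/R\to A\gamma_e(t)$ in $L^2$, and $S(X_j)\to\Sigma$ in probability. Dominated convergence gives $(\mathcal I-J)/R^2\to0$. By compactness of the sphere, $\mathcal I\leq J+\mu R^2/2$ once $l$ and $R$ are large. Bounded values of $R$ are covered by (i).
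\end{proof}

\subsection{Stability of the bisection map}
\label{sec:stability}

This subsection concerns an abstract chain on the sites $0,\dots,T+1$. For $1\leq k\leq T+1$, let $\Psi_k(x,x')$ be a positive function of $(x,x')\in\bbR^{2d}$ and of a parameter $s\in[0,1]$, jointly of class $\mathcal C^1$. Suppose that there are continuous functions $w_k\geq1$ on $\bbR^d$, convex $\mathcal C^1$ functions $E_k$ on $\bbR^{2d}$, and numbers $\Lambda\geq2$ and $\delta,h>0$, such that
\begin{enumerate}[label=(K\arabic*)]
\item \label{K1} $w_k(x)\geq c|x|^2$, $E_k(0,0)\leq C$, $|\nabla E_k|\leq CE_k$, and
\[
2\big(w_{k-1}(x)+w_k(x')\big)\leq E_k(x,x')\leq\Lambda\big(w_{k-1}(x)+w_k(x')\big);
\]
\item \label{K2} $|\log\Psi_k+E_k|\leq C+\delta E_k$;
\item \label{K3} $|\nabla\log\Psi_k|\leq Ce^{\delta E_k}$ and $|\partial_s\log\Psi_k|\leq Che^{\delta E_k}$.
\end{enumerate}
For $i<k$, let $\bbP^{x,x'}_{i,k}$ be the law of the \emph{bridge} with density proportional to $\prod_{t=i+1}^k\Psi_t(x_{t-1},x_t)$ and fixed endpoints $x_i=x$ and $x_k=x'$. Its normalizing constant is denoted $\Psi_{i,k}(x,x')$. Let $X^s_{1:T}$ be the image of a standard Gaussian $Z_{1:T}$ under the bisection map of $\bbP^{x_0,0}_{0,T+1}$. We declare the parents of $T$ to be $0$ and $T+1$, so that every local map is that of a one-site marginal of a bridge.

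\begin{proposition}\label{prop:stability}
For $q\geq2$ there is $\delta>0$, depending only on $d$, $\Lambda$ and $q$, such that \ref{K1}--\ref{K3} imply
\[
\max_{1\leq j\leq T}\|X^1_j-X^0_j\|_q\leq Ch\qquad\text{and}\qquad\sup_s\max_{1\leq j\leq T}\|X^s_j\|_q\leq C,
\]
where $C$ depends only on $d$, $\Lambda$, $q$, $x_0$ and the constants $c$, $C$ in \ref{K1}--\ref{K3}.
\end{proposition}

Two kinds of constants are distinguished in the proof. The constants $D$ and $\theta\in(0,1)$ depend only on $d$ and $\Lambda$. The constants $C$, $c$ and $\rho\in(0,1)$ may also depend on $\delta$ and on the constants in \ref{K1}--\ref{K3}, but not on $T$, $h$, $s$ or the sites. We always take $\delta\leq1/(4\Lambda)$ and assume that $D\delta$ is small.

By \ref{K1}, the $w_k$ are uniformly bounded on bounded sets. Moreover $\Psi_k$ and its first derivatives are at most $Ce^{-E_k/2}$, which justifies all the differentiations under integral signs below. The hypotheses are invariant under time reversal, so each lemma has a reversed version. We put
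\[
\eta_n=\min\{\delta,1/n\}.
\]
The first lemma is a moment bound of the kind known for unbounded spin systems \cite{Ruelle1976}.

\begin{lemma}\label{lem:moments}
For any numbers $\lambda_t\in[0,1/2]$,
\[
\log\bbE^{x,x'}_{i,k}\exp\Big(\sum_{i<t<k}\lambda_tw_t(X_t)\Big)\leq\sum_{i<t<k}\lambda_t\big(C+D\theta^{t-i}w_i(x)+D\theta^{k-t}w_k(x')\big).
\]
\end{lemma}

\begin{proof}
We shall prove that
\begin{equation}\label{eq:onesite}
\log\bbE^{x,x'}_{i,k}e^{w_t(X_t)}\leq C+D\theta^{t-i}w_i(x)+D\theta^{k-t}w_k(x'),
\end{equation}
using no property of the $\Psi_t$ other than
\begin{equation}\label{eq:crude}
ce^{-2\Lambda(w_{t-1}(z)+w_t(z'))}\leq\Psi_t(z,z')\leq Ce^{-w_{t-1}(z)-w_t(z')}.
\end{equation}
By \ref{K1} and \ref{K2}, these bounds also hold for $\Psi_t(z,z')e^{\lambda_tw_t(z')}$. The lemma then follows by inserting the factors $e^{\lambda_tw_t}$ one at a time, and applying \cref{eq:onesite} and Jensen's inequality to each of the reweighted bridges.

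Let $\mathcal Z_t=\int\Psi_{i,t}(x,z)\,\d z$ and $\pi_t=\Psi_{i,t}(x,\cdot)/\mathcal Z_t$, with $\mathcal Z_i=1$ and $\pi_i$ the point mass at $x$. Put $\omega_i=w_i(x)/2$ and $\omega_t=\log(C_1\mathcal Z_{t-1}/\mathcal Z_t)$ for $t>i$. If $C_1$ is large enough, \cref{eq:crude} gives $\pi_t\leq e^{\omega_t-w_t}$ and $\pi_t(e^{w_t/2})\leq e^{\omega_t}$ for $t>i$. Hence $0\leq\pi_t(w_t)\leq2\omega_t$ for all $t\geq i$.

Restricting the states after time $t$ to the unit ball shows that
\[
\mathcal Z_{t+m}/\mathcal Z_t\geq c^m\pi_t(e^{-2\Lambda w_t})\geq c^me^{-4\Lambda\omega_t},
\]
that is,
\begin{equation}\label{eq:sum}
\omega_{t+1}+\dots+\omega_{t+m}\leq4\Lambda\omega_t+Cm .
\end{equation}
With $m=\lceil8\Lambda\rceil$, one of the $m$ terms on the left is at most $\omega_t/2+C$. Start at $i$ and move to such an index repeatedly, until the target time is less than $m$ away. Then apply \cref{eq:sum} once more. With $\theta=2^{-1/m}$ this gives
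\begin{equation}\label{eq:forward}
\tfrac12\pi_t(w_t)\leq\omega_t\leq C+D\theta^{t-i}w_i(x).
\end{equation}
Since $\mathcal Z_{t-1}/\mathcal Z_t\geq1/C_1$, we also have $\pi_t\geq ce^{-2\Lambda w_t-4\Lambda\omega_{t-1}}$.

Define $\pi'_t$ and $\omega'_t$ in the same way from the endpoint $k$. The density of $X_t$ is $\pi_t\pi'_t/\int\pi_t\pi'_t$, which is at most
\[
C\exp\big(\omega_t+\omega'_t+4\Lambda(\omega_{t-1}+\omega'_{t+1})-2w_t\big).
\]
Together with \cref{eq:forward} and its reversed version, this proves \cref{eq:onesite}.
\end{proof}

The next lemma shows that distant sites have little influence. Its proof adapts the argument with two copies that is used for filter stability in \cite{Douc2009,Kleptsyna2008}.

\begin{lemma}\label{lem:scores}
Let $n=j-i\geq1$, $\psi=\Psi_{i,j}(x,u)/\Psi_{i,j}(x,0)$ and $\Xi=e^{D\delta(w_i(x)+w_j(u))}$. Then
\[
|\nabla_u\log\psi|\leq Ce^{D\delta w_j(u)+D\eta_nw_i(x)},\quad
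|\nabla_x\log\psi|\leq C\rho^n\Xi,\quad
|\partial_s\log\psi|\leq Ch\Xi .
\]
\end{lemma}

\begin{proof}
A derivative of $\log\Psi_{i,j}(x,u)$ is the sum over $r$ of the bridge expectations of the same derivative of $\log\Psi_r(X_{r-1},X_r)$. Only $r=j$ contributes to $\nabla_u$, and only $r=i+1$ contributes to $\nabla_x$. The first bound thus follows from \ref{K3}, \cref{lem:moments} and $\delta\theta^n\leq D\eta_n$.

For the other two, let $X\sim\bbP^{x,u}_{i,j}$ and $X'\sim\bbP^{x,0}_{i,j}$ be independent. It suffices to show that
\begin{equation}\label{eq:forget}
|\bbE[g(X)-g(X')]|\leq C\rho^{j-r}\Xi
\end{equation}
whenever $g$ depends only on the sites $r-1$ and $r$ and $|g|\leq e^{\delta E_r}$. By \cref{lem:moments}, $\|g(X)-g(X')\|_2\leq C\Xi$, so we may assume that $p=j-r\geq1$.

Apply \cref{lem:moments} with $\lambda_t=\delta$ for $r\leq t<j$, and then Markov's inequality. For $C_2$ large, outside an event of probability at most $Ce^{-\delta p}\Xi$, the sums of $w_t(X_t)$ and of $w_t(X'_t)$ over $r\leq t<j$ are both at most $C_2p$. Call a site $t\in[r,j)$ good if $w_t(X_t)$ and $w_t(X'_t)$ are at most $8C_2$, and call an edge $(t-1,t)$ with $r<t<j$ good if both of its ends are. Outside the exceptional event, at most $p/4$ sites fail to be good, so the number $N$ of good edges is at least $p/2-1$.

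On a good edge, the weight $\Psi_t(X_{t-1},X_t)\Psi_t(X'_{t-1},X'_t)$ lies between two positive constants $c_3<C_3$. For each $r<t<j$, write this weight as $c_31_{\{\text{the edge is good}\}}$ plus a nonnegative remainder, and expand the product in the joint density of $(X,X')$.

Consider a term that contains the indicator at some edge $(t-1,t)$. Both copies start from $x$, so this term is invariant under the exchange of $X$ and $X'$ at all sites up to $t-1$. The exchange reverses the sign of $g(X)-g(X')$, so the term contributes zero. The only other term is the product of the remainders, which is at most $(1-c_3/C_3)^N$ times the joint density. By the Cauchy--Schwarz inequality, the left-hand side of \cref{eq:forget} is at most
\[
C\Xi\big((1-c_3/C_3)^{p/2-1}+(e^{-\delta p}\Xi)^{1/2}\big).
\]
This proves \cref{eq:forget} after enlarging $D$.
\end{proof}

We next show that $\Psi_{i,j}(x,\cdot)$ has no deep valleys. Call a function $V\geq1$ of at most $C$ variables \emph{regular} if it is convex, $\log V$ is $C$-Lipschitz and $V\geq c|\cdot|^2$. Sums of at most $C$ consecutive $E_k$ are regular. Regularity is preserved by fixing some variables and by minimizing over some. If $V(u,z)$ is regular and $V_*(u)=\min_zV(u,z)$, then for $1/2\leq\alpha\leq2$
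\begin{equation}\label{eq:laplace}
ce^{-\alpha(1+\delta)V_*(u)}\leq\int e^{-\alpha V(u,z)}\d z\leq Ce^{-(\alpha-\delta)V_*(u)} .
\end{equation}
Indeed, $V\leq(1+\delta)V_*$ on a ball of radius $c$ around a minimizer, and $\int e^{-\delta V}\d z\leq C$.

\begin{lemma}\label{lem:shape}
Let $n=j-i\geq1$. For each $x$ and $s$ there are a number $\mathcal Z>0$ and a regular function $V\geq w_j$ on $\bbR^d$ such that, for all $u$,
\begin{align*}
\big|\log(\Psi_{i,j}(x,u)/\mathcal Z)+V(u)\big|&\leq C+D\delta V(u)+D\eta_nw_i(x),\\
\delta V(u)&\leq C+D\delta w_j(u)+D\eta_nw_i(x).
\end{align*}
\end{lemma}

\begin{proof}
Let $n_0=\lceil1/\delta\rceil$. For $1\leq j-t\leq2n_0$, let $V_t(z,u)$ be the minimum of $E_{t+1}+\dots+E_j$ over paths from $z$ to $u$. By \ref{K2} and \cref{eq:laplace},
\begin{equation}\label{eq:window}
|\log\Psi_{t,j}(z,u)+V_t(z,u)|\leq C+D\delta V_t(z,u).
\end{equation}
Setting the intermediate states to $0$ shows that $V_t(z,u)\leq C+\Lambda w_t(z)+\Lambda w_j(u)$. If $n\leq2n_0$ then $\delta\leq4\eta_n$, and we take $\mathcal Z=1$ and $V=V_i(x,\cdot)$.

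If $n>2n_0$, take $t=j-n_0$ and $V(u)=\min_zV_t(z,u)$, so that $V\leq C+\Lambda w_j$. Along a path $z_t,\dots,z_j=u$ that attains $V(u)$, some $r\in(t,j]$ satisfies $w_r(z_r)\leq V(u)/n_0\leq\delta V(u)$. Replace $z_t$ by an arbitrary $z$, and replace the states strictly between $t$ and $r$ by $0$. This gives
\begin{equation}\label{eq:cut}
V(u)\leq V_t(z,u)\leq(1+\Lambda\delta)V(u)+\Lambda w_t(z)+C .
\end{equation}
In the notation of the proof of \cref{lem:moments}, $\Psi_{i,j}(x,u)/\mathcal Z_t=\int\pi_t(z)\Psi_{t,j}(z,u)\,\d z$. By \cref{eq:window}, \cref{eq:cut} and Jensen's inequality,
\[
ce^{-(1+D\delta)V(u)-D\pi_t(w_t)}\leq\Psi_{i,j}(x,u)/\mathcal Z_t\leq Ce^{-(1-D\delta)V(u)}.
\]
We conclude with \cref{eq:forward}, since $\theta^{t-i}\leq\theta^{n/2}\leq D/n=D\eta_n$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $i<j<k$, and let $u=G(z;x,x',s)$ be the Knothe--Rosenblatt map of the law of $X_j$ under $\bbP^{x,x'}_{i,k}$. Then $G$ is $\mathcal C^1$ and, with
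\[
\Theta=\exp\big(D\delta w_j(u)+D\eta_{j-i}w_i(x)+D\eta_{k-j}w_k(x')\big),
\]
we have
\begin{gather*}
|\nabla_xG|\leq C\Theta\rho^{j-i}e^{D\delta w_i(x)},\qquad|\nabla_{x'}G|\leq C\Theta\rho^{k-j}e^{D\delta w_k(x')},\\
|\partial_sG|\leq C\Theta he^{D\delta(w_i(x)+w_k(x'))}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\partial$ be the derivative in $s$ or in one coordinate of $x$ or $x'$, and let $\varepsilon$ be the factor that follows $C\Theta$ in the corresponding bound. The density of $X_j$ is proportional to the product $f$ of $\psi$ from \cref{lem:scores} and its reversed counterpart. Fix the point $(x,x',s)$ at which we differentiate, and let $V$ be the sum of the two functions provided there by \cref{lem:shape}. After multiplying $f$ by a constant, we have on $\bbR^d$
\begin{equation}\label{eq:f}
|\log f+V|\leq B+D\delta V,\quad|\nabla\log f|\leq e^{B+D\delta V},\quad|\partial\log f|\leq\varepsilon e^{B+D\delta V},
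\end{equation}
where $B=C+D\eta_{j-i}w_i(x)+D\eta_{k-j}w_k(x')$.

Fix $m\leq d$. Let $f_m(u_{1:m})$ be the integral of $f$ over the last $d-m$ coordinates, and let $V_{(m)}(u_{1:m})$ be the minimum of $V$ over them. Let $I_-$ and $I_+$ be the integrals of $f_m(u_{1:m-1},\cdot)$ to the left and to the right of $u_m$. Then $F_m=I_-/(I_-+I_+)$, so
\begin{equation}\label{eq:ratio}
\frac{|\partial F_m|}{\partial_{u_m}F_m}=\frac{|I_+\partial I_--I_-\partial I_+|}{(I_-+I_+)f_m}\leq\frac{|\partial I_-|}{f_m}+\frac{I_-}{f_m}\,\frac{|\partial I_+|}{I_-+I_+}.
\end{equation}
By convexity, $V_{(m)}(u_{1:m-1},\cdot)\geq V_{(m)}(u_{1:m})$ on at least one of the two half-lines. The middle expression in \cref{eq:ratio} is symmetric, so we may assume that this is the left one. Then $V\geq V_{(m)}(u_{1:m})$ on the whole domain of integration of $I_-$, and \cref{eq:f} gives
\[
I_-\leq Ce^{B-(1-D\delta)V_{(m)}},\qquad|\partial I_-|\leq C\varepsilon e^{2B-(1-D\delta)V_{(m)}} .
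\]
From \cref{eq:f} and \cref{eq:laplace},
\[
f_m\geq ce^{-B-(1+D\delta)V_{(m)}},\qquad\frac{|\partial I_+|}{I_-+I_+}\leq C\varepsilon e^{3B+D\delta V_{(m-1)}} .
\]
Since $V_{(m-1)}\leq V_{(m)}\leq V(u)$, the ratio \cref{eq:ratio} is at most $C\varepsilon e^{5B+D\delta V(u)}$. The same argument applies, with $\varepsilon=1$, to the derivatives in $u_1,\dots,u_{m-1}$.

The implicit function theorem applied to \cref{eq:KR} now shows that $G$ is $\mathcal C^1$ and that
\[
|\partial G_m|\leq Ce^{5B+D\delta V(u)}\Big(\varepsilon+\sum_{m'<m}|\partial G_{m'}|\Big).
\]
By induction on $m$, $|\partial G|\leq C\varepsilon e^{DB+D\delta V(u)}$. The second bound of \cref{lem:shape} shows that this is at most $C\varepsilon\Theta$.
\end{proof}

\begin{proof}[Proof of \cref{prop:stability}]
The second assertion follows from \cref{lem:moments} and $w_j\geq c|\cdot|^2$. For the first, $s\mapsto X^s_j$ is $\mathcal C^1$ by \cref{lem:local}, so it suffices to show that $v_j=\partial_sX^s_j$ satisfies $\|v_j\|_q\leq Ch$ for each $s$.

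Write $w_t$ for $w_t(X^s_t)$, and $\Theta_j$ for the factor $\Theta$ of the local map at $j$. We have $v_0=v_{T+1}=0$ and, by the chain rule,
\[
|v_j|\leq C\Theta_j\Big(he^{D\delta(w_{j^-}+w_{j^+})}+\sum_{t\in\{j^-,j^+\}}\rho^{|j-t|}e^{D\delta w_t}|v_t|\Big).
\]
Call $j=j_0,j_1,\dots,j_p$, with $p\geq0$, a \emph{line} if all its sites lie in $\{1,\dots,T\}$ and each $j_{r+1}$ is a parent of $j_r$. Iterating the last inequality gives
\begin{equation}\label{eq:lines}
|v_j|\leq h\sum_{\text{lines}}C^{p+1}\prod_{r<p}\rho^{|j_{r+1}-j_r|}\exp\Big(\sum_t\lambda_tw_t\Big).
\end{equation}
For each line, the coefficients $\lambda_t$ are deterministic, at most $3(p+1)$ of them are nonzero, and
\[
\lambda_t\leq D\delta+D\sum_{r:\,j_r\neq t}\eta_{|j_r-t|}.
\]

Along a line, $\nu(j_r)$ increases strictly, except possibly at a last step to $T$. Apart from $T$, at most $m$ of its sites have $\nu<m$, and at most two multiples of $2^m$ lie at distance less than $2^m$ from $t$. So at most $m+3$ sites of the line lie at distance less than $2^m$ from $t$. Since $\eta_n\leq(\delta/n)^{1/2}$,
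\[
\lambda_t\leq D\delta+D\sqrt\delta\sum_{m\geq0}(m+4)2^{-m/2}\leq D\sqrt\delta .
\]
We now fix $\delta$ so that, in addition to the earlier requirements, $qD\sqrt\delta\leq1/2$. This choice depends only on $d$, $\Lambda$ and $q$.

The vector $X^s$ has law $\bbP^{x_0,0}_{0,T+1}$, and $w_0,w_{T+1}\leq C$. By \cref{lem:moments}, the exponential in \cref{eq:lines} has $L^q$ norm at most $C^{p+1}$. The steps of a line that do not end at $T$ have lengths $2^m$ with strictly increasing $m$, and each has at most two directions. Therefore
\[
\|v_j\|_q\leq Ch\prod_{m\geq0}\big(1+2C\rho^{2^m}\big).
\]
The product converges and does not involve $T$.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of \cref{thm:main}]
We write \cref{eq:smoother} as a chain that satisfies \ref{K1}--\ref{K3}, with
\[
E_k(x,x')=4+J_k(x,x')+\tfrac12U_{k-1}(x)+\tfrac12U_k(x'),\qquad w_k(x)=1+c_0|x|^2+\tfrac14U_k(x)
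\]
for suitable quadratic forms $J_k$.

In cases (a) and (b), let $J$ be as in \cref{eq:J}, let $\tilde J=J+\frac12|Hx'|^2$ and let $U_0=U_{T+1}=0$. Take
\[
J_k=\tilde J+P_{k-1}(x)-P_k(x')\quad(1\leq k\leq T),\qquad J_{T+1}=P_T(x)+|x'|^2,
\]
where the positive definite forms $P_k$ are chosen as follows.

In case (a), choose $C_*\geq1$ with $|x'|^2\leq C_*(|x|^2+J)$ and put $P_k=(2C_*)^{-k}|\cdot|^2$. Then $J_k\geq\frac12J+\frac12P_{k-1}(x)$ for $k\leq T$.

In case (b), let $e^A-BH$ have spectral radius less than $1$. So does $\Gamma=e^{-A}(e^A-BH)e^A$, and
\[
x'=\Gamma x+(I-e^{-A}BH)(x'-e^Ax)+e^{-A}BHx'.
\]
Choose a positive definite form $P$ for which $\Gamma$ is a strict contraction. The identity gives $P(x')\leq(1-c)P(x)+C\tilde J$, and by scaling $P$ we may take $C=1/2$. With $P_k=P$ we obtain $J_k\geq\frac12\tilde J+cP(x)$ for $k\leq T$.

In both cases all the $J_k$ are positive definite, so $2c_0R^2\leq J_k\leq\Lambda c_0R^2$ for some $c_0>0$ and $\Lambda\geq2$. In case (b), $c_0$ and $\Lambda$ do not depend on $T$. Together with \ref{A2}, this gives \ref{K1}. Let $\delta$ be given by \cref{prop:stability}, and apply \cref{prop:kernel}(ii) with $\mu=\delta c_0/2$.

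In case (c), absorb $\frac12|Hx|^2+C_0$ into $U_k$. Then \ref{A2} holds with $H=0$, a larger constant, and $U_k\geq\kappa|\cdot|^2$. Put $U_0=U_{T+1}=\kappa|\cdot|^2$, $J=J_k=0$ and $c_0=0$. Now \ref{K1} holds with $\Lambda=2$, so the $\delta$ of \cref{prop:stability} depends only on $d$ and $q$. Apply \cref{prop:kernel}(i) with $\mu=\mu_0$, and set $\kappa_0=8\mu_0/\delta$.

In all three cases $\mu R^2\leq\delta E_k/4$. For $l>l_0$ define $\Psi_{T+1}=e^{-E_{T+1}}$ and
\[
\Psi_k=\big((1-s)Q^{l-1}+sQ^l\big)\exp\big(J-E_k+r_k(x')\big),\qquad1\leq k\leq T.
\]
By \cref{eq:kernel} and \ref{A2},
\[
|\log\Psi_k+E_k|\leq C+\mu R^2+|r_k(x')|\leq C+\delta E_k,
\]
which is \ref{K2}. By \cref{eq:kernel} again, the logarithm of the first factor of $\Psi_k$ has gradient at most $Ce^{2\mu R^2}$ and $s$-derivative at most $Ch_le^{2\mu R^2}$. The logarithm of the second factor has gradient at most $C(R+E_k+e^{C_0R})$. Hence \ref{K3} holds with $h=h_l$.

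The forms $P_k$ cancel in $\sum_kE_k$. Thus $\prod_k\Psi_k$ is proportional to \cref{eq:smoother} at level $l-1$ when $s=0$, and at level $l$ when $s=1$. It follows that $X^{l-}_k$ and $X^l_k$ are the variables $X^s_k$ of \cref{prop:stability} for $s=0$ and $s=1$, which proves the first bound. The second follows from Minkowski's inequality and the definition of $[\varphi]$.
\end{proof}

\begin{proof}[Proof of \cref{cor:cost}]
For fixed $T$, the Euler chain at integer times converges in law to $X_{1:T}$. It has Gaussian tails uniformly in $l$, as at the start of Step~2 above. The likelihoods are continuous and at most $C\exp(o(|x|^2))$, so $\bsp^l(\varphi)\to\bsp(\varphi)$ by uniform integrability. Summing the bounds $|(\bsp^{m}-\bsp^{m-1})(\varphi)|\leq Ch_m$ of \cref{thm:main} over $m>l$ gives the bias.

The variance of $\varphi$ under $\bsp^{l_0}$ is at most $C$ by the second part of \cref{prop:stability}. Let $L$ be the least level above $l_0$ with $h_L\leq\epsilon$, and take $N_l=\lceil\epsilon^{-2}h_l^{3/2}\rceil$ independent samples for the term of level $l$. The total variance is at most $C\epsilon^2(1+\sum_lh_l^{1/2})\leq C\epsilon^2$. The number of evaluations is at most $2T\sum_{l\leq L}N_l/h_l\leq CT\epsilon^{-2}$.
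\end{proof}

%%%%%%%%
\section{Examples}
\label{sec:examples}

We go through the three types of model simulated in \cite{HJS2018}, always with a known initial state.

\subsection{Linear Gaussian}

A linear-Gaussian model with nondegenerate noise, in any dimension, falls under case (a). It falls under case (b) if it is detectable and the data are bounded. Scalar models already show that the rate is sharp and that the ordering matters.

The map used in \cite{HJS2018} is a composition in which $x_t$ depends only on $z_t,\dots,z_T$ and, for $d=1$, increases with $z_t$. It is therefore the Knothe--Rosenblatt map for the \emph{backward} ordering $T,T-h_l,T-2h_l,\dots$

\begin{proposition}\label{prop:negative}
Let $d=1$, $b=1$, $x_0=0$ and $Y_k\mid X_k\sim\mathcal N(X_k,\tau^2)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $a(x)=-x$ and $T=1$, then for large $l$ every coupling of $\bsp^l$ and $\bsp^{l-1}$ satisfies $\Var(X^l_1-X^{l-}_1)\geq ch_l^2$.
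\item If $a=0$, $T=2$ and \cref{eq:coupling} is used with the backward ordering, then for all $l\geq1$
\[
\Var(X^l_1-X^{l-}_1)\geq\frac{v^2}{2(1+v)^2},\qquad v=\frac{\tau^2}{1+\tau^2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The prior variance at time $1$ is
\[
\sigma_l^2=\frac{1-(1-h_l)^{2/h_l}}{2-h_l}=\frac{1-e^{-2}}2+\frac{1+e^{-2}}4h_l+\calO(h_l^2).
\]
The posterior standard deviations $\tau\sigma_l/(\tau^2+\sigma_l^2)^{1/2}$ at consecutive levels thus differ by at least $ch_l$. The standard deviation of a difference is at least the difference of the standard deviations.

(ii) The map is affine, so $X^l_1$ is a constant plus $\sum_{t\geq1}c_tZ_t$. For a grid point $t=1+u$, conditioning on $Z_t,\dots,Z_2$ amounts to conditioning on $X^l_t,\dots,X^l_2$. The filter at time $1$ has variance $v$, and hence
\[
\sum_{1\leq t'<t}c_{t'}^2=\Var(X_1\mid Y_1,X_{1+u})=\frac{vu}{v+u}.
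\]
The right-hand side has derivative at least $v^2/(1+v)^2$ on $[0,1]$, so $c_t^2\geq h_lv^2/(1+v)^2$ for $1\leq t<2$. There are $1/(2h_l)$ such times in $\calT_l\setminus\calT_{l-1}$, and $X^{l-}_1$ does not depend on the corresponding $Z_t$. Their contribution to the variance gives the bound.
\end{proof}

Part (ii) does not contradict the theorem of \cite{HJS2018}, which concerns the final state only.

\subsection{Langevin SDE}

Take the Langevin diffusion of a Student distribution with $b=1$, observed through $Y_k\mid X_k\sim\mathcal N(0,\tau^2e^{X_k})$. The drift is bounded, so (L) holds with $A=0$. Assumption \ref{A2} holds with
\[
H=0,\qquad U_k(x)=y_k^2e^{-x}/(2\tau^2),\qquad r_k(x)=-x/2 .
\]
Case (a) gives, for every data record, the rate $\beta=2$ that was observed numerically in \cite{HJS2018}. If a linear mean-reverting term is added to the drift and the data are bounded, case (b) applies.

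\subsection{Nonlinear diffusion}

Let $a$ and $b$ be any coefficients on $\bbR^d$ that satisfy \ref{A1}, and let $Y_k\mid X_k\sim\mathcal N(X_k,\tau^2I)$ with bounded data. Condition (I$_\kappa$) holds with $\kappa=1/(2\tau^2)$. Case (c) thus gives $\beta=2$ uniformly in time whenever $\tau$ is below a threshold that depends only on $a$ and $b$.

If (L) holds, case (b) gives the same conclusion for every $\tau$. An example is an affine drift with $b(x)=\varsigma_0+\varsigma/\sqrt{1+x^2}$ and $\varsigma_0,\varsigma>0$. The third model of \cite{HJS2018} has $\varsigma_0=0$. It is not uniformly elliptic and is not covered.

%%%%%%%%
\section{Conclusion}

With exact maps, the transport coupling has variance $\calO(h_l^2)$ for the smoother of a smooth uniformly elliptic diffusion in any dimension, under \ref{A2} and either asymptotic linearity or sufficiently informative observations. Ordering the time points by bisection makes the thinning coupling effective for smoothing, and it yields constants independent of the horizon in cases (b) and (c) of \cref{thm:main}. Three questions remain open: bounds that are uniform in time on average over unbounded data drawn from the model, the treatment of degenerate noise, and the accuracy to which the local maps must be computed in order to keep the rate.

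\end{document}
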